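# AN ANALYSIS OF NONLINEAR ELIMINATION WITH AUTOMATICALLY CHOSEN EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze a variant of approximate nonlinear elimination that decides for itself which equations of $g(w)=0$ to eliminate. Suppose that $g'$ is continuous, that its inverse is bounded by $K$ on the initial level set, and that $g'$ is $L$-Lipschitz once $s$ unknown rows are removed. Given room to eliminate $2s$ equations and a lower estimate $\kappa_0$ of $K$, the method converges globally and quadratically with computable inner tolerances. It reduces the residual by a factor $\varepsilon$ in $O(1+s+LK^2\|g(w^0)\|+\log(K/\kappa_0)+\log\log(1/\varepsilon))$ outer iterations. The exceptional rows need no Lipschitz condition, and no diagonal block of $g'$ need be invertible. The analysis extends to exceptional sets that move with the iterates. We also show that the term $s$ is unavoidable for systems of at least $2s$ equations, and that classical elimination admits no such bound if it stays in the level set and retains at least two unknowns.

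**Key words.** nonlinear equations, nonlinear elimination, global convergence, iteration complexity

**AMS subject classifications.** 65H10, 65H20, 65Y20

## 1. Introduction.

Our subject is the system

$$g(w)=0,\qquad g=(g_1,\dots,g_n)^T,\quad w\in\mathbb R^n. \tag{1.1}$$

We write $w^k$ for iterates, $J_k=g'(w^k)$, and $\phi_k=\|g(w^k)\|$. The global approximate Newton method (GAN) of Bank and Rose [1] takes damped steps $w^{k+1}=w^k+t_kx^k$ with $J_kx^k\approx-g(w^k)$. If $\|g'^{-1}\|\le K$ and $g'$ is $\Lambda$-Lipschitz, suitably damped or regularized Newton methods reach $\phi_k\le\varepsilon\phi_0$ in

$$O\big(1+\Lambda K^2\phi_0+\log\log(1/\varepsilon)\big) \tag{1.2}$$

iterations [13, 14, 18]. One strongly nonlinear equation is enough to make this number large.

Nonlinear elimination (NlEm) is meant for that situation. One selects a set $E$ of troublesome equations and as many unknowns $u$, and writes $w=(u,v)$. An inner iteration solves $g_E(u,v)=0$ for $u$ with $v$ fixed, and GAN is applied to the remaining equations as functions of $v$.

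Lanzkron, Rose, and Wilkes [10, Thm. 4.2] prove global and quadratic convergence of NlEm with exact solves. They assume a fixed partition, bounded level sets for $g$ and $g_E$, bounded inverses for $g'$ and $\partial g_E/\partial u$, and a Lipschitz condition on all of $g'$. For approximate solves they give computable tolerances that yield convergence once the residual is small [10, Thm. 5.4]. Their constants involve the nonlinearity of the eliminated equations, so the theorems do not show a gain over GAN. They leave the choice of $E$ to the user and warn that changing it can cause thrashing.

We prove a stronger theorem for a modified algorithm. Suppose that $g'$ is $L$-Lipschitz after some $s$ rows are removed, and that the algorithm may eliminate $2s$ equations at a time. It is told neither $L$ nor which rows are exceptional, and it starts from any positive $\kappa_0\le K$. Then it needs

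$$O\big(1+s+LK^2\phi_0+\log(K/\kappa_0)+\log\log(1/\varepsilon)\big) \tag{1.3}$$

outer iterations, each of which evaluates $g$ and $g'$ once. Thus $\Lambda$ in (1.2) is replaced by $L$, at an additive price of order $s$. Convergence is global with approximate solves. Both boundedness assumptions of [10] are dropped, as is the assumption on $\partial g_E/\partial u$, and the exceptional rows of $g'$ need only be continuous. If the exceptional set moves with the iterates, (1.3) holds with $s$ replaced by the total number of entries into that set.

Much work on NlEm has followed [10]; see, for example, [3, 11]. The eliminated set is usually chosen from physical information or residual thresholds, and recently by learning from residual snapshots [19]. Hu [7] treats a moving set at a crack front and leaves a complete convergence analysis open. We know of no earlier selection rule with a guarantee relative to the best partition.

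Several of our ingredients are borrowed. We linearize only part of $g$ and damp the step through the target residual. This follows Robinson's point-based approximations [16] and Ralph's path search [15], and for a fixed, given $E$ our convergence proof is a quantitative variation on that theory. Coupling a local nonlinear solve to the linear response of its surroundings is known in mechanics as nonlinear localization [5, 12]. Our selection rule combines the primal-dual covering step of Bar-Yehuda and Even [2] with the flush-when-full rule for paging [8], and the ratio $\theta$ below is that of Sleator and Tarjan [17]. The new point is that failed Newton steps supply exactly the information these rules need.

Section 2 states the algorithm, and §3 gives the assumptions and analyzes one outer iteration. The convergence theorems are in §4. Section 5 reduces the inner iteration to systems of order $|E|$. The examples in §6 give the two lower bounds.

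## 2. Implementation overview.

Throughout, $\|\cdot\|$ is a fixed $p$-norm, $1\le p\le\infty$, or the induced matrix norm. For an index set $E$, let $P_E$ be the coordinate projector onto $E$ and $Q_E=I-P_E$. Both have norm at most one. We assume $\phi_0>0$.

### 2.1. The adaptive algorithm.

At $w^k$ we keep the equations in $E$ and linearize the others:

$$G(y)=P_E\,g(y)+Q_E\big[g(w^k)+J_k(y-w^k)\big]. \tag{2.1}$$

The user supplies a set $E_0$, possibly empty, of equations that are always eliminated. The algorithm maintains a further set $A$ of at most $m$ equations. It also needs a number $\kappa_0\in(0,K]$; the choice $1/\|J_0\|$ is always valid.

**Algorithm ANlEm.** Set $k=j=\nu=0$, $\kappa=\kappa_0$, $A=\emptyset$, and $c=0\in\mathbb R^n$. While $\phi_k>0$, repeat the following *trial*.

1. Put $E=E_0\cup A$ and
$$\delta=\frac{\phi_0}{8+j},\qquad \rho=\min\{\delta,\phi_k\},\qquad b=\Big(1-\frac{\rho}{\phi_k}\Big)g(w^k),\qquad \tau=\frac{\rho^2}{4\delta}.$$

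2. Put $y=w^k$. While $r=G(y)-b$ satisfies $\|r\|>\tau$:
   - (a) Find $z$ with $\|G'(y)z+r\|\le\tau/4$. If $G'(y)$ is singular, a null vector $z\ne0$ may be taken instead.
   - (b) If $\|G'(y)z\|<5\|z\|/(8\kappa)$, declare a *breakdown* and go to step 3.
   - (c) Replace $y$ by $y+tz$, where $t$ is the first of $1,\frac12,\frac14,\dots$ with $\|G(y+tz)-b\|\le(1-t/2)\|r\|$.

3. Evaluate $g(y)$ and $g'(y)$, and put $\sigma=\rho-\|G(y)-b\|$. Execute the first case that applies.
   - (a) If $\|g(y)-G(y)\|>\sigma^2/(4\delta)$, call Charge with $e=g(y)-G(y)$.
   - (b) If there was no breakdown, *accept*: set $w^{k+1}=y$ and increase $k$ by one.
   - (c) If $\|g'(y)z\|<\|z\|/\kappa$, double $\kappa$.
   - (d) Otherwise call Charge with $e=(g'(y)-G'(y))z$.

   In cases (a), (c), and (d) the trial is *rejected* and $j$ is increased by one.

**Charge$(e)$.**

1. Put $q_i=|e_i|^p/\|e\|^p$. If $p=\infty$, let $q$ instead be the coordinate vector of an entry of $e$ of largest modulus.
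2. Put $\lambda=\min\{(1-c_i)/q_i: q_i>0\}$, replace $c$ by $c+\lambda q$, and add one minimizing index to $A$.
3. If now $|A|=\min\{2^\nu,m+1\}$, reset $A=\emptyset$ and $c=0$, and increase $\nu$ by one.

Every trial uses $|A|\le m$. By outer iterations we always mean trials, rejected ones included.

### 2.2. A simple example.

For $n\ge3$ and $M\ge1$, take $w^0=0$ and

$$g_1=w_1-1,\qquad g_2=M(w_2-w_1^2),\qquad g_i=M\big(w_i-w_2-(i-2)w_1\big)\quad(3\le i\le n). \tag{2.2}$$

For large $M$ the initial level set is a thin tube around a parabola. Only $g_2$ is nonlinear, although the initial residual is carried entirely by $g_1$. Let $E_0=\emptyset$ and $m\ge1$. Every argument of Charge is a multiple of the second coordinate vector. After a second call we have $A=\{2\}$ and $G=g$, and no further call occurs. We return to this system in §6.1.

## 3. Preliminaries.

### 3.1. Assumptions.

Let $S_0=\{w:\|g(w)\|\le\phi_0\}$.

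*Assumption* B1. The map $g$ is differentiable, $g'$ is nonsingular with $\|g'(w)^{-1}\|\le K$ on $S_0$, and $g'$ is continuous on $\Omega=\{y:\operatorname{dist}(y,S_0)\le K\phi_0\}$.

For $L\ge0$ put
$$h=LK^2\phi_0.$$
Call an index set $B$ *$L$-sufficient at* $w\in S_0$ if

$$\|Q_{E_0\cup B}(g'(y)-g'(w))\|\le L\|y-w\|\quad\text{whenever}\quad\|y-w\|\le\min\Big\{K\phi_0,\frac1{KL}\Big\}, \tag{3.1}$$

where $1/0=\infty$.

*Assumption* B2. For some $L\ge0$ and $s\le m$, each iterate $w^k$ has an $L$-sufficient set $B_k$ with $|B_k|\le s$, and

$$D=|B_0|+\sum_{k\ge1}|B_k\setminus B_{k-1}|<\infty.$$

In this generality B2 is a condition along the computed iterates. It holds a priori, with $D=|B|$, if one set $B$ with $|B|\le m$ is $L$-sufficient throughout $S_0$. In particular, the hypotheses of [10, Thm. 4.2] imply B1 and B2, with $B_k=\emptyset$ and $L$ the Lipschitz constant of $g'$.

### 3.2. Analysis of one trial.

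LEMMA 3.1. *Under* B1 *every trial terminates, all $w^k$ lie in $S_0$, and $\kappa\le2K$. Case* 3(c) *occurs at most $\lceil\log_2(K/\kappa_0)\rceil$ times. In step* 3,

$$0\le\sigma\le\rho,\qquad \|y-w^k\|\le8K\sigma, \tag{3.2}$$

*and an accepted trial satisfies*

$$\phi_{k+1}\le\phi_k-\rho+\frac{\rho^2}{2\delta}\le\phi_k-\frac\rho2. \tag{3.3}$$

*Proof.* Assume inductively that $w^k\in S_0$ and $\kappa\le2K$ when the trial begins. Initially $\|r\|=\rho$. A null vector always causes a breakdown. So whenever step 2(c) is reached,

$$\|z\|\le\frac{8\kappa}5\|G'(y)z\|\le\frac{8\kappa}5\Big(\|r\|+\frac\tau4\Big)\le2\kappa\|r\|\le4K\|r\|. \tag{3.4}$$

That step moves $y$ by at most $4Kt\|r\|$ and lowers $\|r\|$ by at least $t\|r\|/2$. Hence $\|y-w^k\|\le8K(\rho-\|r\|)$ throughout step 2, which gives (3.2). By (3.4), every point $y+tz$ with $0\le t\le1$ lies in the closed ball of radius $8K\rho\le K\phi_0$ about $w^k$.

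This ball lies in $\Omega$, so $G'$ is uniformly continuous on it. Choose $d>0$ such that $G'$ varies by at most $1/(16K)$ over distances at most $d$ in the ball. If $t\le1$ and $4Kt\rho\le d$, then

$$\|G(y+tz)-b\|\le(1-t)\|r\|+\frac{t\tau}4+\frac{t\|z\|}{16K}\le\Big(1-\frac t2\Big)\|r\|.$$

The chosen values of $t$ are therefore bounded below. Thus $\|r\|$ decreases geometrically, and step 2 terminates because $\tau>0$.

If case 3(a) does not apply, then

$$\|g(y)\|\le\|b\|+\|G(y)-b\|+\frac{\sigma^2}{4\delta}=\phi_k-\sigma+\frac{\sigma^2}{4\delta}\le\phi_k, \tag{3.5}$$

so $y\in S_0$. In case 3(b) we have $\|G(y)-b\|\le\tau$, and the first inequality of (3.5) gives (3.3). In case 3(c), B1 gives $\|z\|/K\le\|g'(y)z\|<\|z\|/\kappa$. So $\kappa$ is doubled only when $\kappa<K$. This completes the induction and bounds the number of doublings. □

The next lemma says that, once $j$ is large compared with $h$, the argument of Charge is concentrated on every sufficient set.

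LEMMA 3.2. *Under* B1, *each argument $e$ of* Charge *satisfies $e\ne0$ and $P_Ee=0$. If $B$ is $L$-sufficient at $w^k$ and the trial began with $8+j\ge8h$, then*

$$\sum_{i\notin B}q_i\le\frac{\|Q_Be\|}{\|e\|}\le\frac{128h}{8+j}. \tag{3.6}$$

*Proof.* In case 3(a),
$$e=Q_E\big[g(y)-g(w^k)-J_k(y-w^k)\big],\qquad \|e\|>\frac{\sigma^2}{4\delta}.$$
In case 3(d),
$$e=Q_E(g'(y)-J_k)z,\qquad \|e\|>\frac{\|z\|}\kappa-\frac{5\|z\|}{8\kappa}\ge\frac{3\|z\|}{16K}.$$
This proves the first assertion.

If $8+j\ge8h$, then $8K\delta\le\min\{K\phi_0,1/(KL)\}$. By (3.2), inequality (3.1) then applies along the segment from $w^k$ to $y$. Since $E_0\subset E$, in case 3(a) we obtain
$$\|Q_Be\|\le\frac L2(8K\sigma)^2\le128LK^2\delta\,\|e\|,$$
and in case 3(d) we obtain
$$\|Q_Be\|\le8KL\delta\|z\|\le\frac{128}3LK^2\delta\,\|e\|.$$
As $LK^2\delta=h/(8+j)$, the second inequality of (3.6) follows.

For $p<\infty$, the sum in (3.6) is the $p$th power of the ratio $\|Q_Be\|/\|e\|\le1$. For $p=\infty$, either the sum is zero or both it and the ratio equal one. This gives the first inequality. □

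## 4. Adaptive NlEm.

The analysis has two stages. We first bound the number of rejections, which keeps $\delta$ away from zero. Convergence then follows from (3.3). Put

$$\theta=\frac{m+1}{m+1-s}\ge1,$$

and note that $\theta<2$ when $m\ge2s$.

### 4.1. Bounding the number of rejections.

PROPOSITION 4.1. *Under* B1 *and* B2, *the number of rejected trials in the entire run is at most*

$$R=\theta\,(512h+8D)+\lceil\log_2(K/\kappa_0)\rceil. \tag{4.1}$$

*Proof.* By Lemma 3.1 it suffices to count the calls of Charge. The calls made with one value of $\nu$ form a *round*. Each call adds a new index to $A$, because $P_Ee=0$. So a completed round has exactly $\min\{2^\nu,m+1\}$ calls. In particular, a round preceded by $j'$ calls has at most $j'+1$ calls.

Call a round *early* if $8+j'<256\theta h$, and *late* otherwise. Applying the last observation to the final early round, if there is one, shows that the early rounds together contain at most $512\theta h$ calls.

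Consider a nonempty late round with $n_\nu$ calls, the first made at $w^{k'}$ and the last at $w^{k''}$. Put
$$U=\bigcup_{k'\le k\le k''}B_k,\qquad D_\nu=\sum_{k'<k\le k''}|B_k\setminus B_{k-1}|.$$
Then $|U|\le\min\{D,s+D_\nu\}$. The ranges $k'<k\le k''$ of different rounds are disjoint, so $\sum_\nu D_\nu\le D$.

Throughout the round $j\ge j'$. Lemma 3.2 therefore gives $\sum_{i\notin U}q_i\le1/(2\theta)$ at each call, while $\sum_iq_i=1$. Let $c$ be the vector after the last call of the round, before any reset, and put $C=\sum_ic_i$. The choice of $\lambda$ keeps $0\le c_i\le1$, and $c_i=1$ for each added index. Hence $C\ge n_\nu$ and $C\le|U|+C/(2\theta)$. It follows that

$$\Big(1-\frac1{2\theta}\Big)n_\nu\le\min\{D,\ s+D_\nu\}. \tag{4.2}$$

In particular $n_\nu\le2D$. There are three kinds of late rounds.

- The completed rounds with $n_\nu<m+1$ have lengths that are distinct powers of two, each at most $2D$. Together they contain at most $4D$ calls.
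- At most one round is never completed. It contains at most $2D$ calls.
- If $n_\nu=m+1$, then (4.2) gives
$$D_\nu\ge m+1-s-\frac{m+1}{2\theta}=\frac{n_\nu}{2\theta}.$$
These rounds together contain at most $2\theta D$ calls.

The late rounds thus contain at most $(6+2\theta)D\le8\theta D$ calls. □

### 4.2. Convergence theorems.

For $0<\varepsilon\le\frac12$ put $\ell_\varepsilon=\lceil\log_2\log_2(1/\varepsilon)\rceil$.

THEOREM 4.2. *Assume* B1 *and* B2, *and define $R$ by* (4.1). *Then* ANlEm *either stops at a root $w^*$ of $g$ or converges Q-quadratically to one. The iterates satisfy*

$$\phi_{k+1}<\phi_k,\qquad \phi_{k+1}\le\frac{8+R}{2\phi_0}\,\phi_k^2,\qquad \|w^k-w^*\|\le16K\phi_k. \tag{4.3}$$

*The number $T$ of trials needed to reach $\phi_k\le\varepsilon\phi_0$ satisfies*

$$T\le3R+16+\ell_\varepsilon. \tag{4.4}$$

*Proof.* Strict decrease is contained in (3.3). By Proposition 4.1, every trial has $\delta\ge\delta_*=\phi_0/(8+R)$. The number $\rho$ minimizes $\phi_k-\xi+\xi^2/(2\delta)$ over $\xi\in[0,\phi_k]$. So (3.3) implies

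$$\phi_{k+1}\le\phi_k-\xi+\frac{\xi^2}{2\delta_*}\qquad(0\le\xi\le\phi_k). \tag{4.5}$$

The choice $\xi=\phi_k$ gives the quadratic estimate in (4.3).

If $\phi_k>\delta_*$, the choice $\xi=\delta_*$ gives a decrease of at least $\delta_*/2$. There are at most $2(8+R)$ such steps. Afterwards $\phi_k/(2\delta_*)\le\frac12$, and each accepted step replaces this ratio by at most its square. After $i$ further steps the residual is at most $2\delta_*2^{-2^i}\le\phi_02^{-2^i}$, so $\ell_\varepsilon$ steps suffice. Adding the rejections gives (4.4). In particular the run stops at a root or $\phi_k\to0$.

By (3.2) and (3.3),
$$\|w^{k+1}-w^k\|\le8K\rho\le16K(\phi_k-\phi_{k+1}).$$
Summation shows that the iterates have a limit $w^*$ with $\|w^k-w^*\|\le16K\phi_k$, and $g(w^*)=0$ by continuity. Differentiability at $w^*$ gives $\phi_k=O(\|w^k-w^*\|)$. With (4.3) this yields $\|w^{k+1}-w^*\|=O(\|w^k-w^*\|^2)$. □

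The algorithm does not use $L$, $s$, or the sets $B_k$, so the theorem holds for all admissible choices at once. Taking the sets constant gives the following a priori form.

COROLLARY 4.3. *Assume* B1. *Let $L_B\in[0,\infty]$ be the Lipschitz constant of $Q_{E_0\cup B}\,g'$ on $\Omega$, and suppose that $L_B<\infty$ for some $B$ with $|B|\le m/2$. Then* ANlEm *stops at a root or converges Q-quadratically to one, and*

$$T=O\Big(1+\min_{|B|\le m/2}\big(|B|+L_BK^2\phi_0\big)+\log(K/\kappa_0)+\ell_\varepsilon\Big),$$

*with an absolute implied constant.*

This is (1.3). The setting of [10], in which the user fixes the eliminated equations, is the case $m=0$. There the only Lipschitz constant in the bound is that of the retained equations.

### 4.3. Work in the inner iteration.

Lemma 3.1 shows that the inner iteration is finite. When all of $g'$ is Lipschitz, the inner count can be bounded as well. The full Lipschitz constant is multiplied only by the logarithm of the outer count.

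THEOREM 4.4. *In addition to* B1 *and* B2, *let $g'$ be $\Lambda$-Lipschitz on $\Omega$, with $\Lambda>0$, and put $H=\Lambda K^2\phi_0$. The $T$ trials of Theorem* 4.2 *execute step* 2(c) *at most*

$$128H\big(2+\ln(1+R/7)\big)+(\ell_\varepsilon+2)\,T \tag{4.6}$$

*times in total. Each execution tests at most $1+\log_2(1+8H)$ values of $t$.*

*Proof.* Put $\omega=32\Lambda K^2$. Since $G'$ is $\Lambda$-Lipschitz, (3.4) gives

$$\|G(y+tz)-b\|\le(1-t)\|r\|+\frac{t\tau}4+\frac\omega4t^2\|r\|^2. \tag{4.7}$$

So the test in step 2(c) is passed whenever $\omega t\|r\|\le1$. Hence either $t=1$ or $t>1/(2\omega\|r\|)\ge1/(8H)$, which proves the last assertion.

A step with $\omega\|r\|>1$ has $t>1/(2\omega\|r\|)$ and lowers $\|r\|$ by more than $1/(4\omega)$. A trial has at most $4\omega\rho$ such steps.

Once $\omega\|r\|\le1$, all further steps of the trial have $t=1$. By (4.7), each new residual then has norm at most $\tau$ or at most $\omega\|r\|^2/3$. If the norm still exceeds $\tau$ after $i$ such steps, then $\tau<\rho\,3^{1-2^i}$. Because $\phi_k>\varepsilon\phi_0$,
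$$3^{2^i-1}<\frac\rho\tau=\frac{4\delta}\rho\le\max\Big\{4,\frac1{2\varepsilon}\Big\}\le\varepsilon^{-2}.$$
Thus $i\le\ell_\varepsilon+1$, and a trial has at most $\ell_\varepsilon+2$ steps of this kind.

By (3.3), the values of $\rho$ in accepted trials sum to at most $2\phi_0$. In rejected trials they sum to at most
$$\phi_0\sum_{0\le j\le R-1}\frac1{8+j}\le\phi_0\ln(1+R/7).$$
Since $4\omega\phi_0=128H$, (4.6) follows. □

## 5. Implementation details.

Step 2 is written in $\mathbb R^n$, but it is an elimination of $|E|$ equations. Let $x=-J_k^{-1}g(w^k)$, let $Z$ consist of the columns of $J_k^{-1}$ indexed by $E$, and put $\bar\mu=\rho/\phi_k$. At a point $y=w^k+\mu x+Zu$, with $u\in\mathbb R^{|E|}$, we have
$$Q_Er=(\bar\mu-\mu)\,Q_E\,g(w^k).$$
Since $Q_EJ_kZ=0$, every vector $z=(\bar\mu-\mu)x+Z\Delta u$ satisfies the retained rows of $G'(y)z=-r$ exactly. The other rows read

$$\big[g_E'(y)Z\big]\Delta u=-r_E-(\bar\mu-\mu)\,g_E'(y)x. \tag{5.1}$$

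If the matrix in (5.1) is singular, a null vector $\Delta u$ gives the null vector $Z\Delta u$ of $G'(y)$. Starting from $\mu=0$ and $u=0$, step 2 can therefore be carried out in the variables $(\mu,u)$. We add three remarks.

1. The inner iteration evaluates only the equations in $E$ and solves only systems of order $|E|$. With dense linear algebra and $E\ne\emptyset$, forming and solving (5.1) costs $O(n|E|^2)$ operations, against $O(n^3)$ for a step of GAN.
2. Each trial needs at most one factorization of $J_k$ and $|E|+1$ solves with it. The $|E|$ extra solves are a cost that classical NlEm does not have.
3. The equation being solved is $g_E(w^k+\bar\mu x+Zu)=(1-\bar\mu)g_E(w^k)$. This is NlEm with a damped right-hand side, in coordinates that make the current Jacobian the identity. No unknowns have to be paired with the eliminated equations.

The constants have not been optimized, and we report no numerical experiments.

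## 6. Examples.

The first example shows that the classical inner solve has to be modified to obtain (1.3). The second shows that no algorithm can avoid the term $s$. We do not prove that the other terms of (1.3) are necessary. For underdetermined systems and methods of Gauss–Newton type, a lower bound of order $h$ is given in [18].

### 6.1. A curved valley.

For the system (2.2) we have $\phi_0=1$, and $0\le w_1\le2$ on $S_0$. Forward substitution shows that the entries of $g'^{-1}$ are at most $n+2$ in modulus there. So B1 holds with $K=n(n+2)$ for every $M\ge1$. The set $\{2\}$ is $0$-sufficient everywhere. By (4.4), ANlEm with $E_0=\emptyset$, $m=1$, and $\kappa_0=K$ halves the residual within 64 trials.

PROPOSITION 6.1. *For* (2.2), *let $w^0=0,w^1,\dots$ be any sequence in $S_0$. Suppose that each $w^{k+1}$ agrees in at least two coordinates with $w^k+t_kx^k$, where $0\le t_k\le1$ and $\|J_kx^k+g(w^k)\|\le\phi_k$. Then $\phi_k\le\frac12$ requires $k\ge\frac1{18}\sqrt{M/n}$.*

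This covers GAN. It also covers exact or approximate classical NlEm with iterates in $S_0$, for any damping and any fixed or changing partition that retains at least two unknowns.

*Proof.* Let $y=w^k+t_kx^k$, so that $\|g(w^k)+J_k(y-w^k)\|\le1$. Let $a,a',a''\in[0,2]$ be the first coordinates of $w^k,y,w^{k+1}$, and put $d=a'-a$. The last inequality and $w^{k+1}\in S_0$ give, for $i\ge2$,

$$\big|y_i-a'^2+d^2-(i-2)a'\big|\le\frac2M,\qquad \big|w_i^{k+1}-a''^2-(i-2)a''\big|\le\frac2M.$$

Agreement in a coordinate $i\ge2$ therefore implies

$$\big|a''^2-a'^2+d^2+(i-2)(a''-a')\big|\le\frac4M. \tag{6.1}$$

Either $a''=a'$, or (6.1) holds for two values of $i$. In both cases $|a''-a'|\le8/M$. Since (6.1) holds for at least one $i$,
$$d^2\le\frac{4+8(n+2)}M\le\frac{15n}M.$$
Hence $|a''-a|\le8/M+\sqrt{15n/M}\le9\sqrt{n/M}$. The result follows because $\phi_k\le\frac12$ forces $w_1^k\ge\frac12$. □

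### 6.2. Hidden nonlinear equations.

Let $\mathcal C(n,s)$ be the class of smooth maps $g:\mathbb R^n\to\mathbb R^n$ with $\|g(0)\|=1$, with $\|g'^{-1}\|\le2$ everywhere, and with at most $s$ nonaffine components. An algorithm is given $g(0)$ and $g'(0)$. A *query* $(i,w)$ returns $g_i(w)$ and $\nabla g_i(w)$. If the answer disagrees with the linearization of $g_i$ at $0$, the whole function $g_i$ is disclosed. Work on equations already found to be nonlinear is thus free. The lower bound below holds all the more without this disclosure.

THEOREM 6.2. *Let $1\le s\le n/2$. On $\mathcal C(n,s)$,* ANlEm *with $w^0=0$, $E_0=\emptyset$, $m=2s$, and $\kappa_0=2$ finds $w$ with $\|g(w)\|\le\frac12$ in at most $64ns$ queries. Every randomized algorithm making at most $ns/32$ queries fails to do so, with probability greater than $\frac12$, on some member of the class.*

The proof uses a chain that can be uncovered only one link at a time, a standard device in oracle complexity [4]. Dorn [6] finds a similar product term for unknown exceptional indices in a gradient query problem.

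*Proof.* For the upper bound, Theorem 4.2 applies with $L=0$, $D\le s$, and $\theta<2$. It gives $T\le48s+16\le64s$, and step 3 costs $n$ queries. An index $i$ enters $A$ only if $e_i\ne0$. The linearizations of $g_i$ at $w^k$ and $y$ then differ, so $g_i$ has been disclosed. Step 2 therefore needs no queries.

*The hard systems.* Put $N=8ns$, $d_l=(12N)^{-l}$, $i_0=1$, and $a_0=1$. Choose distinct $i_1,\dots,i_s\in\{2,\dots,n\}$ uniformly at random. Independently, choose each $a_l$, $1\le l\le s$, uniformly from $\{2d_l,4d_l,\dots,2Nd_l\}$. Let $\beta$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$, with $|\beta'|\le3$. Define $g_1=w_1-1$ and

$$g_{i_l}=\frac1{d_s}\Big[w_{i_l}-a_l\,\beta\Big(\frac{w_{i_{l-1}}-a_{l-1}}{d_{l-1}}\Big)\Big]\qquad(1\le l\le s).$$

For all other $i$ put $g_i=w_i/d_s$.

The values $g(0)$ and $g'(0)$ do not depend on the random choices, and $\|g(0)\|=1$. The Jacobian is a diagonal matrix with entries at least one, times $I-W$. Here $W$ has at most one nonzero entry in each row and column, of modulus at most $3a_l/d_{l-1}\le\frac12$. So $\|W\|\le\frac12$ and $g\in\mathcal C(n,s)$. If $\|g(w)\|\le\frac12$, induction on $l$ gives $|w_{i_l}-a_l|\le d_l/2$. In particular a correct output satisfies

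$$|w_{i_s}-a_s|\le d_s/2. \tag{6.2}$$

*A simulated run.* By averaging, it suffices to show that a deterministic algorithm succeeds on this random system with probability less than $\frac12$. We may assume that it gives an output within its query budget on every sequence of answers.

We simulate it in stages $l=1,\dots,s$. In stage $l$, queries with index in $\{i_0,\dots,i_l\}$ are answered truthfully, and all others as if $g_i=w_i/d_s$. The stage ends with its first query of index $i_l$. After stage $s$ all answers are truthful.

The run up to the posing of the last query of stage $l$ is determined by the indices and by $a_1,\dots,a_{l-1}$. A query in that stage is answered wrongly only if it has the form $(i_{l'},w)$ with $l'>l$ and
$$|w_{i_{l'-1}}-a_{l'-1}|<d_{l'-1}.$$
Given the indices and $a_1,\dots,a_{l-1}$, the number $a_{l'-1}$ is still uniform, and at most one of its $N$ values satisfies this inequality. So each query is answered wrongly with probability at most $1/N$. In the same way, the probability of an output that precedes the end of stage $s$ and satisfies (6.2) is at most $1/N$. These events have total probability at most $(ns/32+1)/N<\frac14$.

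Outside these events the simulation is the true run, and success requires that all $s$ stages be completed. Call a stage *short* if it is completed with at most $n/16$ queries. Condition on $i_1,\dots,i_{l-1}$ and on $a_1,\dots,a_s$. This fixes the run before stage $l$, and also the order in which indices are tried until $i_l$ is hit. The index $i_l$ is uniform on $n-l\ge n/2$ values, so stage $l$ is short with probability at most $\frac18$.

Completing all stages within $ns/32$ queries requires more than $s/2$ short stages. By Markov's inequality this has probability at most $\frac14$. The probability of success is therefore less than $\frac12$. □
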